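# A square-root threshold for the spectral distribution of non-Hermitian block tridiagonal matrices with Toeplitz blocks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study block tridiagonal matrices with $k$ block rows and Toeplitz blocks of size $n$, when $k$ grows with $n$. The symbols are real on the diagonal and nonnegative off it. If $k=o(\sqrt n)$ and the symbols range in a compact subset of $L^1$, the spectral distribution is obtained by replacing each pair of off-diagonal symbols with its geometric mean.

We then show that the scale $\sqrt n$ is sharp and identify the laws that take over. These results hold almost surely for random Fourier perturbations of Hölder continuous symbols that are strictly positive off the diagonal. If all block rows carry the same perturbed symbols and $k\ge n^{1/2+\delta}$, the limit is an explicit law with positive mass off the real axis. If the block rows receive independent decaying perturbations, $k$ is polynomially bounded and $k^2/n\to\alpha\in(0,\infty]$, the limit is given by a convex variational problem with an $H^{1/2}$ energy. Unless the off-diagonal symbols have constant ratio, this law is different for every $\alpha$ and is never supported on the real axis.

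*Keywords* Block matrices, Toeplitz matrices, Spectral distribution, Geometric mean, Logarithmic potential

## 1 Introduction

The spectral distribution of a matrix-sequence $\{A_n\}_n$, with $A_n$ of size $d_n\to\infty$, is the weak limit of the measures $d_n^{-1}\sum_i\delta_{\lambda_i(A_n)}$, when this limit exists. One writes $\{A_n\}_n\sim_\lambda F$ if it is the distribution of the eigenvalues of a matrix-valued function $F$. For Hermitian sequences coming from discretizations, the theory of Generalized Locally Toeplitz (GLT) sequences supplies such a function [9]. In the non-Hermitian case the symbol gives the right answer under further hypotheses. Examples are bounded Toeplitz symbols whose spectral range has empty interior and connected complement [16, 7], and small perturbations of Hermitian sequences [2].

This paper deals with the matrices

$$
\mathcal A_{n,k}=\begin{bmatrix}
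T_n(a_1)&T_n(c_1)&&\\
T_n(b_1)&T_n(a_2)&\ddots&\\
&\ddots&\ddots&T_n(c_{k-1})\\
&&T_n(b_{k-1})&T_n(a_k)
\end{bmatrix},\qquad a_j\text{ real},\quad b_j,c_j\ge0,
\tag{1.1}
$$

where $T_n(f)=[\hat f(l-l')]_{l,l'=0}^{n-1}$. Let $\tilde F_k(\theta)$ be the symmetric tridiagonal matrix with diagonal entries $a_j(\theta)$ and off-diagonal entries $\sqrt{b_j(\theta)c_j(\theta)}$.

Adriani and Tento [1] proved that $\{\mathcal A_{n,k}\}_n\sim_\lambda\tilde F_k$ when $k$ is fixed, the symbols are bounded, and $b_j,c_j$ are bounded away from zero. Their proof symmetrizes $\mathcal A_{n,k}$ approximately, using matrix geometric means. They also conjectured an extension to unbounded symbols.

In a two-dimensional discretization, $k$ counts grid lines and grows with $n$. The symmetrizing matrix is then exponentially ill-conditioned in general. If $(a_j,b_j,c_j)=(a,b,c)$ for all $j$, the GLT symbol is the complex function $a(\theta)+b(\theta)e^{i\varphi}+c(\theta)e^{-i\varphi}$. Geometric means suggest instead the real law

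$$
\mu_0=\text{the distribution of }\ a(\theta)+2\sqrt{b(\theta)c(\theta)}\,\cos\varphi\ \text{ on }[-\pi,\pi]^2 .
$$

We ask how fast $k$ may grow before this prediction fails, and what replaces it.

The opposite regime, with $n$ fixed and $k\to\infty$, goes back to Schmidt and Spitzer [14] and Widom [18]; see also [6, 12]. When both sizes grow, the physics literature offers formulas for banded models based on heuristic and numerical arguments. Wang, Song and Wang [17] proposed the "amoeba formula". Xiong, Xing and Hu [20] proposed geometry-dependent alternatives and observed a dependence on the aspect ratio. The underlying mechanism is the weak coupling of chains with different ratios $b/c$, known as the critical skin effect [13]. To our knowledge, neither the threshold nor the crossover laws below appear in this literature.

Throughout, $k=k_n$, and $\nu_n$ is the normalized eigenvalue counting measure of $\mathcal A_{n,k}$. We write $\langle f\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}f(\theta)\,d\theta$ and normalize $L^p$ norms accordingly. Our first result is deterministic.

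**Theorem 1.1.** *Assume that all the symbols $a_j,b_j,c_j$, $j\ge1$, in (1.1) belong to a compact subset of $L^1$, and that $k=o(\sqrt n)$. Then*

$$
\int\Psi\,d\nu_n-\frac1k\big\langle\operatorname{tr}\Psi(\tilde F_k)\big\rangle\longrightarrow0\qquad\text{for all }\Psi\in C_c(\mathbb C).
$$

*In particular, $\nu_n\to\mu_0$ if $k\to\infty$ and $(a_j,b_j,c_j)\to(a,b,c)$ in $L^1$. If the symbols are moreover trigonometric polynomials of bounded degree, then $k=o(n)$ suffices.*

To describe the other laws, call $(a,b,c)$ a *regular triple* if the three functions are real, $2\pi$-periodic and Hölder continuous, with $b,c>0$. For $z\in\mathbb C$, let $w(\theta)$ be a root of largest modulus of $w^2-(a-z)w+bc=0$, and put $\ell=\log|w|$. For real $s$, Jensen's formula gives

$$
W(\theta,s):=\frac1{2\pi}\int_{-\pi}^{\pi}\log\big|a-z+be^{s+i\varphi}+ce^{-s-i\varphi}\big|\,d\varphi=\max\{\ell,\ \log b+s,\ \log c-s\}.
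\tag{1.2}
$$

The logarithmic potential of $\mu_0$ is $u_0(z)=\langle\ell\rangle$. Put $\mathcal E(\phi)=4\sum_{m\ge1}m|\hat\phi(m)|^2$ and define

$$
u_\alpha(z)=\inf_\phi\int_0^1\Big[\big\langle W(\cdot,\partial_x\phi(x,\cdot))\big\rangle+\alpha\,\mathcal E(\phi(x,\cdot))\Big]dx\quad(0<\alpha<\infty),\qquad
u_\infty(z)=\min_{s\in\mathbb R}\langle W(\cdot,s)\rangle .
\tag{1.3}
$$

Here $\phi(x,\theta)$ runs over the real trigonometric polynomials in $\theta$ with coefficients in $C^1[0,1]$. Let $\mu_\alpha=\frac1{2\pi}\Delta u_\alpha$; we will show that this is a probability measure. The function $u_\infty$ is the amoeba formula with the minimization performed in the block direction only.

Fix $p\ge3$, and consider the random function

$$
X(\theta)=\sum_{m\ge0}(1+m)^{-p}\,(Y_m\cos m\theta+Y_m'\sin m\theta),
$$

where the $Y_m,Y'_m$ are independent and uniform on $[-1,1]$. We have $|X|<2$, and $X$ has any prescribed finite smoothness if $p$ is large. Let $\mathbf X,\mathbf X_1,\mathbf X_2,\dots$ be independent triples of independent copies of $X$.

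In the next two theorems, $(a,b,c)$ is a regular triple and $0<\tau<\frac12\min_\theta\min(b,c)$ is arbitrary. The first concerns two-level Toeplitz matrices and includes the case $k=n$.

**Theorem 1.2.** *Let $(a_j,b_j,c_j)=(a,b,c)+\tau\mathbf X$ for every $j$, and let $k\ge n^{1/2+\delta}$ for some $\delta>0$. Almost surely, $\nu_n$ converges weakly to the measure $\mu_\infty$ associated with the triple $(a,b,c)+\tau\mathbf X$.*

**Theorem 1.3.** *Let $(a_j,b_j,c_j)=(a,b,c)+\tau j^{-p}\mathbf X_j$. Assume that $k^2/n\to\alpha\in(0,\infty]$ and $\log k=O(\log n)$. Almost surely, $\nu_n$ converges weakly to the measure $\mu_\alpha$ associated with $(a,b,c)$.*

**Proposition 1.4.** *Let $(a,b,c)$ be regular. If $b/c$ is constant, then $\mu_\alpha=\mu_0$ for all $\alpha$. Otherwise the measures $\mu_\alpha$, $0\le\alpha\le\infty$, are pairwise distinct, and $\mu_\alpha(\mathbb C\setminus\mathbb R)>0$ for every $\alpha>0$.*

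In both theorems the symbols are drawn once and do not depend on $n$. They satisfy the assumptions of Theorem 1.1. Thus, in the setting of Theorem 1.3 with $b/c$ nonconstant and a given polynomially bounded $k\to\infty$, almost surely $\nu_n\to\mu_0$ if and only if $k=o(\sqrt n)$.

In Theorem 1.2 the perturbed ratio is almost surely nonconstant. So the exponent $1/2$ is also sharp for two-level Toeplitz matrices, although we do not describe the critical window for them. The tools behind Theorem 1.1 also prove the conjecture of [1], with $L^1$ in place of $L^2$ (Corollary 3.2).

As in Widom's work [19], we study eigenvalues through logarithms of determinants. Upper bounds come from a $\theta$-dependent diagonal similarity, whose cost is measured by the strong Szegő theorem. For the matching lower bounds, we construct one small Toeplitz perturbation with a large determinant, and then show that most perturbations are as good. Isolating a dominant term in the expansion of a perturbed determinant is an idea used in [3] for unstructured noise. That structured noise can produce different laws was shown in [10] for scalar tridiagonal matrices.

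Section 2 collects the tools and Section 3 contains the proofs. Section 4 works out two examples, and Section 5 lists open problems.

## 2 Preliminary tools: potentials, Toeplitz matrices, polynomial inequalities

### 2.1 Logarithmic potentials

For a probability measure $\nu$ with finite first moment, let $U^\nu(z)=\int\log|z-\lambda|\,d\nu(\lambda)$.

**Lemma 2.1.** *Let $\nu_n,\tilde\nu_n$ be probability measures on $\mathbb C$ with uniformly bounded first moments.*

*(a) If $U^{\nu_n}\to u$ a.e., then $\nu_n$ converges weakly to a probability measure whose potential is $u$ a.e.*

*(b) If the $\tilde\nu_n$ are supported on $\mathbb R$ and $\limsup_n\,(U^{\nu_n}-U^{\tilde\nu_n})(z)\le0$ for all $z\notin\mathbb R$, then $\nu_n-\tilde\nu_n\to0$ weakly.*

*Proof.* By tightness, it suffices to consider subsequences along which $\nu_n\to\nu$ and $\tilde\nu_n\to\tilde\nu$. The map $\lambda\mapsto\log|\cdot-\lambda|$ is continuous into $L^1_{\rm loc}$ and grows logarithmically. Hence the potentials converge in $L^1_{\rm loc}$, which proves (a).

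In case (b), the function $h=U^{\tilde\nu}-U^\nu$ is superharmonic off $\mathbb R$. It is nonnegative a.e., and hence everywhere off $\mathbb R$. Its mean over $|z|=R$ is

$$
\int\log^+\frac{|\lambda|}R\,d\tilde\nu-\int\log^+\frac{|\lambda|}R\,d\nu\le\frac1R\int_{|\lambda|>R}|\lambda|\,d\tilde\nu=o(1/R).
$$

Suppose that $h\not\equiv0$ in the upper half-plane. By the minimum principle, there is $\epsilon>0$ such that $h(z)\ge\epsilon\log\left|\frac{z+i}{z-i}\right|$ there, for $|z-i|\ge\frac12$. The logarithm equals $2\operatorname{Im}z/|z|^2+O(|z|^{-3})$. So the mean of $h$ is at least a positive multiple of $1/R$, a contradiction. The lower half-plane is treated in the same way, and $\nu=\tilde\nu$. ∎

### 2.2 Toeplitz and circulant matrices

For a matrix-valued function $F$, let $T_n(F)=[T_n(F_{ij})]_{i,j}$. We write $\|\cdot\|_1$ for the trace norm, and $M[\mathsf R,\mathsf C]$ for the submatrix with rows $\mathsf R$ and columns $\mathsf C$.

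The $n$-th roots of unity $\omega$ are called *modes* and are identified with their arguments. The vectors $v_\omega=n^{-1/2}(\omega^{-l})_{l=0}^{n-1}$ form the Fourier basis. We put $C_n(f)=\sum_\omega f(\omega)v_\omega v_\omega^*$ and $C_n(F)=[C_n(F_{ij})]_{i,j}$. In the Fourier basis, $C_n(F)$ becomes $\bigoplus_\omega F(\omega)$.

We use the following standard facts.

**T1** We have $\|T_n(F)\|_1\le n\sum_{i,j}\|F_{ij}\|_{L^1}$ [9]. Also $\sum_i|\lambda_i(M)|\le\|M\|_1$ for every square matrix $M$ [4].

**T2** For $\varepsilon>0$, let $\mathcal L_\varepsilon(M)=\sum_i\log(\varepsilon+\sigma_i(M))$, where $\sigma_1\ge\sigma_2\ge\cdots$ are the singular values. Mirsky's inequality [4] gives $|\mathcal L_\varepsilon(M)-\mathcal L_\varepsilon(M')|\le\|M-M'\|_1/\varepsilon$.

**T3** If $\phi$ is a real trigonometric polynomial, then $\log\det T_n(e^{2\phi})\le2n\langle\phi\rangle+\mathcal E(\phi)$. Indeed, $\log\det T_n(e^{2\phi})-2n\langle\phi\rangle$ is nondecreasing in $n$, and it tends to $\mathcal E(\phi)$ by the strong Szegő theorem [15, Section 2.1 and Chapter 6].

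**T4** By Parseval's identity, $C_n(f)=T_n(g)$ for a trigonometric polynomial $g$ of degree $<n$ with $\|g\|_{L^2}^2\le\frac2n\sum_\omega|f(\omega)|^2$. If $f$ is a trigonometric polynomial of degree $r<n/2$, then $C_n(f)-T_n(f)$ has rank at most $2r$.

**T5** Let $y$ be a polynomial in $e^{i\theta}$ of degree $<n$. Summing a geometric series gives the Cauchy-like form of $T_n(y)$ (cf. [11]):

$$
v_\omega^*T_n(y)v_{\omega'}=\frac{\omega'}n\cdot\frac{y(\omega)-y(\omega')}{\omega'-\omega}\qquad(\omega\ne\omega').
$$

**T6** Let $V(\mathsf R)$ be the product of the mutual distances of the points of $\mathsf R$. For disjoint sets $\mathsf R,\mathsf C$ of equal size, the determinant of $[(\omega-\omega')^{-1}]_{\omega\in\mathsf R,\omega'\in\mathsf C}$ has modulus

$$
\operatorname{Cau}(\mathsf R,\mathsf C)=\frac{V(\mathsf R)V(\mathsf C)}{\prod_{\omega\in\mathsf R,\,\omega'\in\mathsf C}|\omega-\omega'|}.
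$$

### 2.3 From one large value of a polynomial to most values

The next lemma combines the two-constants theorem with the ray argument of Brudnyi and Ganzburg [5].

**Lemma 2.2.** *Given $\kappa,\Gamma>0$, there is $M_0$ such that the following holds for all large $n$. Let $\mathcal V$ be a complex normed space of dimension at most $n^\Gamma$, with an isometric conjugation. Let $\mathcal K$ be a convex body in its real part, which contains the ball of radius $n^{-\Gamma}$ about $0$ and is contained in the ball of radius $n^{-2\kappa}$. Let $P$ be a polynomial on $\mathcal V$, and let $A\in\mathbb R$ and $D>0$ satisfy*

$$
\sup_{\|\xi\|\le n^{-\kappa}}\log|P(\xi)|\le A,\qquad\max_{\|\xi\|\le n^{-2\kappa}}\log|P(\xi)|\ge A-D.
$$

*Then $\log|P|>A-M_0D$ on $\mathcal K$, outside a set of relative volume at most $n^{-2}$.*

*Proof.* Put $R=n^\kappa/4$. Let $f$ be a polynomial in one variable with $\log|f|\le A$ on $|t|\le R$. Let $E\subset[-1,1]$ be compact, of length $|E|\ge n^{-\Gamma-2}$. The function

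$$
G(t)=\frac1{|E|}\int_E\log\frac{|R^2-ts|}{R|t-s|}\,ds
$$

is continuous on the disc, harmonic off $E$, and zero on $|t|=R$. It is at most $G_0=\log(4eR/|E|)$, and it is at least $\log(R/4)$ for $|t|\le1$. The maximum principle, applied to $\log|f|+(A-\max_E\log|f|)\,G/G_0$, gives

$$
A-\max_E\log|f|\le M_1\,(A-\log|f(t_0)|)\qquad(|t_0|\le1),
\tag{2.1}
$$

where $M_1$ depends only on $\kappa$ and $\Gamma$.

We use (2.1) on three complex lines. On each of them, the disc $|t|\le R$ lies in the ball of radius $n^{-\kappa}$.

First, let $\xi'+i\xi''$, with $\xi',\xi''$ real, attain the maximum in the statement. Take the line $\xi'+t\xi''$, with $t_0=i$ and $E=[-1,1]$. We obtain a real $\xi_1$ with $\|\xi_1\|\le2n^{-2\kappa}$ and $\log|P(\xi_1)|\ge A-M_1D$.

Second, take the line $t\xi_1$, with $t_0=1$ and $E=[0,n^{-\Gamma}/2]$. We obtain an interior point $\xi_2$ of $\mathcal K$ with $\log|P(\xi_2)|\ge A-M_1^2D$.

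Third, suppose that $\mathcal B=\{\xi\in\mathcal K:\log|P(\xi)|\le A-2M_1^3D\}$ has relative volume greater than $n^{-2}$. Let $N=\dim\mathcal V$. Integration in polar coordinates about $\xi_2$ yields a point $\xi_2+v\in\partial\mathcal K$ such that

$$
E=\{t\in[0,1]:\xi_2+tv\in\mathcal B\}\quad\text{satisfies}\quad\int_ENt^{N-1}dt>n^{-2}.
$$

Hence $|E|\ge n^{-\Gamma-2}$. Now (2.1) with $t_0=0$ gives $2M_1^3D\le M_1^3D$, which is false. So $M_0=2M_1^3$ works. ∎

## 3 Proof of the main results

### 3.1 An upper bound for determinants and the proof of Theorem 1.1

**Lemma 3.1.** *For each $n$, let $F,G$ be $k\times k$ integrable matrix functions with bandwidth bounded independently of $n$. Let $\phi_1,\dots,\phi_k$ be real trigonometric polynomials, which may also depend on $n$. Assume that:*

1. *the entries of $G$ lie in a fixed compact subset of $L^1$;*
2. *either all the $\phi_j$ are constant, or $k=o(n)$, $\max_j\deg\phi_j=O(1)$ and $\max_j\|\phi_j\|_\infty=O(k)$;*
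3. *the numbers $e_n=\frac1k\sum_{i,j}\|e^{\phi_i-\phi_j}F_{ij}-G_{ij}\|_{L^1}$ are bounded.*

*Then, for each fixed $\varepsilon\in(0,1)$,*

$$
\frac1{nk}\log|\det T_n(F)|\le\frac1{nk}\sum_j\mathcal E(\phi_j)+\frac1k\langle\mathcal L_\varepsilon(G)\rangle+\frac{e_n}\varepsilon+o(1).
$$

*Proof.* There are positive trigonometric polynomials $\pi_j^\pm$, of degree at most $d=o(n)$, such that $\pi_j^\pm=e^{\pm\phi_j}(1+o(1))$ uniformly in $j$ and $\theta$. This is clear if the $\phi_j$ are constant. Otherwise, take the first $r=\lceil\sqrt{nk}\rceil$ terms of the exponential series. If $\|\phi_j\|_\infty\le Mk$, the relative error is at most $e^{2Mk}(eMk/r)^r$, which tends to zero.

Put $H_{ij}=F_{ij}/(\pi_i^-\pi_j^+)$ and $N=n+2d$. Let $\Pi_\pm$ be the $Nk\times nk$ matrix of multiplication by $\operatorname{diag}_j(\pi_j^\pm)$, from the frequencies $0,\dots,n-1$ to the frequencies $-d,\dots,n-1+d$. We have the exact identities

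$$
T_n(F)=\Pi_-^*\,T_N(H)\,\Pi_+,\qquad\Pi_\pm^*\Pi_\pm=\bigoplus_jT_n\big((\pi_j^\pm)^2\big).
$$

Compression by isometries does not increase singular values. So the polar decompositions of $\Pi_\pm$ give

$$
|\det T_n(F)|\le\det(\Pi_-^*\Pi_-)^{1/2}\det(\Pi_+^*\Pi_+)^{1/2}\prod_{i\le nk}\sigma_i(T_N(H)).
$$

Toeplitz determinants of positive symbols are monotone in the symbol. We may therefore apply T3 to $\phi_j$ and $-\phi_j$, and the terms $\pm n\langle\phi_j\rangle$ cancel:

$$
\log|\det T_n(F)|\le\sum_j\mathcal E(\phi_j)+\mathcal L_\varepsilon(T_N(H))+2dk\log(1/\varepsilon)+o(nk).
$$

By T1 and T2, replacing $H$ by $G$ costs at most $Nk(e_n+o(1))/\varepsilon$. It remains to check that

$$
\frac1{Nk}\mathcal L_\varepsilon(T_N(G))=\frac1k\langle\mathcal L_\varepsilon(G)\rangle+o(1).
$$

By compactness, T1 and T2, we may replace the entries of $G$ by Fejér means of a fixed large order, with a uniformly small error on both sides. Then $\|T_N(G)-C_N(G)\|_1=O(k)$. Finally, $\frac1{Nk}\mathcal L_\varepsilon(C_N(G))$ is a Riemann sum of the uniformly Lipschitz functions $\frac1k\mathcal L_\varepsilon(G(\theta))$. ∎

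*Proof of Theorem 1.1.* Define $\tilde\nu_n$ by $\int\Psi\,d\tilde\nu_n=\frac1k\langle\operatorname{tr}\Psi(\tilde F_k)\rangle$. By T1, the measures $\nu_n$ and $\tilde\nu_n$ have bounded first moments. Fix $z\notin\mathbb R$. We verify the hypothesis of Lemma 2.1(b).

Let $\eta>0$. For any nonnegative $b,c\in L^1$ there is a real trigonometric polynomial $\psi$ with

$$
\|be^\psi-\sqrt{bc}\|_{L^1}+\|ce^{-\psi}-\sqrt{bc}\|_{L^1}<\eta.
\tag{3.1}
$$

To see this, first let $\psi$ be $\frac12\log(c/b)$ truncated to $[-M,M]$, with the value $0$ where $b=c=0$. Then $be^\psi$ and $ce^{-\psi}$ lie between $b$ and $c$, and they tend to $\sqrt{bc}$ a.e. as $M\to\infty$. Fix a large $M$, and approximate $\psi$ boundedly a.e. by its Fejér means.

Condition (3.1) is open in $(b,c)$. By compactness, each pair $(b_j,c_j)$ satisfies it with some $\psi_j$ taken from one finite set. Put $\phi_j=\sum_{i<j}\psi_i$. Then $\|\phi_j\|_\infty=O(k)$ and $\mathcal E(\phi_j)=O(k^2)$ for $j\le k$. Since $\tilde F_k$ is Hermitian, Lemma 3.1 with $G=\tilde F_k-z$ gives

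$$
U^{\nu_n}(z)\le O(k^2/n)+U^{\tilde\nu_n}(z)+\frac\varepsilon{|\operatorname{Im}z|}+\frac\eta\varepsilon+o(1).
$$

Let $n\to\infty$, then $\eta\to0$, then $\varepsilon\to0$. Lemma 2.1(b) proves the first assertion.

If the symbols converge in $L^1$ and $k\to\infty$, then $\tilde F_k$ differs by $o(k)$, in mean trace norm, from the Hermitian Toeplitz matrix with eigenvalues $a+2\sqrt{bc}\cos\frac{j\pi}{k+1}$. Hence $\tilde\nu_n\to\mu_0$.

Now let the symbols be trigonometric polynomials of bounded degree, and write $\mathcal A_{n,k}=T_n(F)$. The difference $T_n(F)-C_n(F)$ has bounded norm and rank $O(k)$. The matrices $F(\theta)$ and $\tilde F_k(\theta)$ have the same characteristic polynomial, so

$$
\|(F(\theta)-z)^{-1}\|\le\frac{\|F(\theta)-z\|^{k-1}}{|\operatorname{Im}z|^k}\le e^{O(k)}.
$$

Therefore

$$
\log|\det(T_n(F)-z)|\le\sum_\omega\log|\det(\tilde F_k(\omega)-z)|+O(k^2).
$$

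The functions $\frac1k\log|\det(\tilde F_k(\theta)-z)|$ are equicontinuous. Thus $U^{\nu_n}(z)\le U^{\tilde\nu_n}(z)+O(k/n)+o(1)$, and Lemma 2.1(b) applies again. ∎

The following corollary contains Conjecture 5.1 of [1].

**Corollary 3.2.** *Let $k$ be fixed, and let $F=[f_{ij}]$ have real entries in $L^1$, with $f_{ij}\ge0$ for $i\ne j$. Assume that $\prod_lf_{i_l,i_{l+1}}=\prod_lf_{i_{l+1},i_l}$ a.e. along every cycle of indices. Then $\{T_n(F)\}_n\sim_\lambda F$.*

*Proof.* Let $\tilde F$ have the same diagonal as $F$, and off-diagonal entries $\sqrt{f_{ij}f_{ji}}$. The two matrices have the same products along cycles, and hence the same characteristic polynomial. So $F$ has real eigenvalues a.e. Lemma 3.1 with $\phi_j=0$ and $G=F-z$ gives, as $\varepsilon\to0$,

$$
\limsup_n\tfrac1n\log|\det(T_n(F)-z)|\le\langle\log|\det(F-z)|\rangle .
$$

Now apply Lemma 2.1(b). ∎

### 3.2 The variational problem

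From now on, $(a,b,c)$ is regular and $k^2/n\to\alpha\in(0,\infty]$. The symbol $F$ is the $k\times k$ tridiagonal matrix function with $a$ on the diagonal, $b$ below it and $c$ above it.

Let $\mathcal V_n$ be the space of tridiagonal $k\times k$ matrix functions whose entries are trigonometric polynomials of degree $<n$, with the norm

$$
\|\xi\|=\frac1k\sum_{i,j}\|\xi_{ij}\|_{L^2}.
$$

Its real elements are those with real-valued entries. Let $\mathcal V_n^0$ be the subspace of functions whose entries agree along each diagonal. For fixed $z$, put

$$
P(\xi)=\det\big(T_n(F)+T_n(\xi)-z\big),\qquad P^c(\xi)=\det\big(C_n(F)+T_n(\xi)-z\big).
$$

We denote by $\mathcal R$ the set of regular triples with a given Hölder exponent $\beta\in(0,1)$, a given bound on the Hölder norms, and a given positive lower bound for $b$ and $c$. It is compact in the uniform norm. By (1.2) and (1.3), $u_\alpha(z)$ is continuous on $\mathbb C\times\mathcal R$.

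**Lemma 3.3.** *For every $\kappa>0$, uniformly on $\mathcal R$,*

$$
\sup_{\|\xi\|\le n^{-\kappa}}\frac1{nk}\log|P(\xi)|\le u_\alpha(z)+o(1).
$$

*Proof.* By compactness, it suffices to consider triples converging uniformly to some $(a,b,c)\in\mathcal R$, and perturbations with $\|\xi\|\to0$.

Take a test function $\phi$ in (1.3); if $\alpha=\infty$, take $\phi=sx$. Put $\phi_j=k\phi(j/k,\cdot)$. Let $G$ be tridiagonal, with

$$
G_{jj}=a-z,\qquad G_{j+1,j}=be^{\partial_x\phi(j/k,\cdot)},\qquad G_{j,j+1}=ce^{-\partial_x\phi(j/k,\cdot)}.
$$

Apply Lemma 3.1 to $F+\xi-z$. We have $e_n\to0$. The energy term tends to $\alpha\int_0^1\mathcal E(\phi(x,\cdot))\,dx$ if $\alpha<\infty$, and it is zero if $\alpha=\infty$.

For each $\theta$, the matrices $G(\theta)$ form a bounded GLT sequence in $k$. Their singular values are distributed as $|a-z+be^{\partial_x\phi+i\varphi}+ce^{-\partial_x\phi-i\varphi}|$ [9]. By dominated and then monotone convergence,

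$$
\lim_{\varepsilon\to0}\lim_{k\to\infty}\tfrac1k\langle\mathcal L_\varepsilon(G)\rangle=\int_0^1\langle W(\cdot,\partial_x\phi)\rangle\,dx .
$$

Take the infimum over $\phi$. ∎

The lower bounds use the dual form of (1.3). For $|\rho|\le1$, let

$$
\Lambda(\theta,\rho)=(1-|\rho|)\,\ell(\theta)+\rho^+\log b(\theta)+\rho^-\log c(\theta).
$$

This function is concave in $\rho$, because $\ell\ge\frac12\log(bc)$. Moreover $W(\theta,s)=\max_{|\rho|\le1}\{\Lambda(\theta,\rho)+\rho s\}$.

A *profile* is a measurable function $\rho:[0,1]\times[-\pi,\pi]\to[-1,1]$ with $\langle\rho(x,\cdot)\rangle=0$ for a.e. $x$. Put

$$
\mathcal I(\rho)=\sum_{m\ge1}\frac1m\int_0^1|\partial_x\hat\rho(x,m)|^2dx,\qquad
\mathcal D_\alpha(\rho)=\int_0^1\langle\Lambda(\cdot,\rho)\rangle\,dx-\frac{\mathcal I(\rho)}{4\alpha}.
$$

Here $\mathcal I(\rho)=\infty$ unless every $\hat\rho(\cdot,m)$ belongs to $H_0^1(0,1)$. The last term is omitted if $\alpha=\infty$.

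A profile is a *step profile* if the circle can be divided into equal arcs $I_1,\dots,I_Q$ such that $\rho(x,\theta)=\rho_q(x)$ on $I_q$, where $\rho_q\in C_c^\infty(0,1)$ and $\max|\rho_q|<1$.

**Lemma 3.4.** *For all $z\in\mathbb C$ and $\alpha\in(0,\infty]$, the number $u_\alpha(z)$ is the maximum of $\mathcal D_\alpha$ over all profiles. It is also the supremum over step profiles.*

*Proof.* The functional in (1.3) is the maximum, over all measurable $\rho$ with $|\rho|\le1$, of

$$
\int_0^1\big[\langle\Lambda(\cdot,\rho)+\rho\,\partial_x\phi\rangle+\alpha\,\mathcal E(\phi)\big]dx .
$$

For $\alpha=\infty$, we restrict to $\phi$ independent of $\theta$ and drop the energy. The expression is convex in $\phi$. It is concave and weakly upper semicontinuous in $\rho$, on a weakly compact convex subset of $L^2$. By the minimax theorem [8], the infimum and the maximum can be exchanged.

Now minimize over each Fourier coefficient of $\phi$. The coefficient $m=0$ gives $-\infty$ unless $\rho$ is a profile. For $\alpha<\infty$ and $m\ge1$, we minimize

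$$
\int_0^1\big[2\operatorname{Re}\big(\overline{\hat\rho(x,m)}\,f'(x)\big)+4\alpha m|f(x)|^2\big]dx\qquad\text{over }f\in C^1[0,1].
$$

The infimum is finite exactly when the linear term is bounded with respect to the $L^2$ norm of $f$, that is, when $\hat\rho(\cdot,m)\in H^1_0$. It then equals $-\|\partial_x\hat\rho(\cdot,m)\|^2_{L^2}/(4\alpha m)$. This proves the first assertion.

To approximate a maximizer, replace it by a Fejér mean in $\theta$, multiplied by a constant slightly smaller than $1$. This does not increase $\mathcal I$, and it changes $\rho$ little in $L^1$.

If $\alpha<\infty$, approximate the finitely many remaining coefficients by functions in $C_c^\infty(0,1)$, in $H^1$ and hence uniformly. If $\alpha=\infty$, cut off near $x=0,1$ and mollify in $x$.

Finally, average over $Q$ equal arcs. As $Q\to\infty$, both $\rho$ and $\partial_x\rho$ converge uniformly, so $\mathcal D_\alpha$ converges. ∎

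We next reduce the lower bounds to circulant blocks.

**Lemma 3.5.** *For every $\xi\in\mathcal V_n$ there is $\xi'\in\xi+\mathcal V_n^0$ such that, uniformly on $\mathcal R$,*

$$
\|\xi'-\xi\|=O(n^{-\beta/2}),\qquad\log|P(\xi')|\ge\log|P^c(\xi)|-O(k\sqrt n\log n).
$$

*Proof.* Let $F^\circ$ be the Fejér mean of $F$ of degree $r=\lceil\sqrt n\rceil$. The entries of $F-F^\circ$ are uniformly $O(n^{-\beta/2})$. By T4, there are $\xi_1,\xi_2\in\mathcal V_n^0$ with

$$
T_n(\xi_1)=C_n(F-F^\circ)-T_n(F-F^\circ),\qquad T_n(\xi_2)=C_n(F^\circ)-T_n(F^\circ).
$$

They satisfy $\|\xi_1\|=O(n^{-\beta/2})$, $\|\xi_2\|=O(1)$ and $\operatorname{rank}T_n(\xi_2)\le6rk$.

The polynomial $f(t)=P(\xi+\xi_1+t\xi_2)$ therefore has degree at most $6rk$, and $f(1)=P^c(\xi)$. The inequality $\max_{|t|=1/n}|f(t)|\ge n^{-6rk}|f(1)|$ completes the proof. ∎

### 3.3 A large determinant at the critical scale

The idea is to realize a profile by deleting rows and columns of the matrices $F(\omega)-z$. Toeplitz perturbations reconnect the deleted rows and columns at the price of Cauchy determinants. That price turns out to be exactly $\mathcal I(\rho)/4\alpha$.

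**Lemma 3.6.** *Let $z\notin\mathbb R$, and let $\rho$ be a step profile. There are $\xi\in\mathcal V_n$ with $\|\xi\|=O(n^{-1/4})$ and*

$$
\frac1{nk}\log|P^c(\xi)|\ge\mathcal D_\alpha(\rho)-o(1).
$$

*Proof. Step 1: discretization.* The arc $I_q$ contains $n_q=n/Q+O(1)$ modes. For $0\le j\le k$, choose even integers

$$
N_{q,j}=\tfrac nQ\rho_q(j/k)+O(1),\qquad\sum_qN_{q,j}=0,\qquad N_{q,0}=N_{q,k}=0.
$$

Since $n/k^2$ is bounded, the increments satisfy

$$
d_{q,j}:=N_{q,j}-N_{q,j-1}=\frac n{Qk}\rho_q'(j/k)+O(1)=O(\sqrt n).
\tag{3.2}
$$

Order the modes of each arc uniformly at random, independently for different arcs. If $N_{q,j}>0$, put $\chi_j(\omega)=1$ on the first $N_{q,j}$ modes of $I_q$. If $N_{q,j}<0$, put $\chi_j(\omega)=-1$ on the last $|N_{q,j}|$ modes. Put $\chi_j(\omega)=0$ in all other cases.

For large $n$, the difference $\chi_j-\chi_{j-1}$ equals $\operatorname{sgn}d_{q,j}$ on exactly $|d_{q,j}|$ modes of $I_q$, and it vanishes on the others. The sets

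$$
\mathsf R_j=\{\omega:\chi_j-\chi_{j-1}=1\},\qquad\mathsf C_j=\{\omega:\chi_j-\chi_{j-1}=-1\}
$$

are thus disjoint and have the same size, which is $O(\sqrt n)$. Halve each of them within each arc, according to position in the ordering. This gives $\mathsf R_j=\mathsf R_j'\cup\mathsf R_j''$ and $\mathsf C_j=\mathsf C_j'\cup\mathsf C_j''$, with four parts of equal size.

*Step 2: the perturbation.* Let $\mathcal M$ be $C_n(F)-z$ in the Fourier basis, with indices $(j,\omega)$. Put $\mathsf R=\{(j,\omega):\omega\in\mathsf R_j\}$, and define $\mathsf C$ likewise. Both sets have size $m=O(k\sqrt n)$.

Let $\mathcal M_0$ be obtained from $\mathcal M$ by setting the rows in $\mathsf R$ and the columns in $\mathsf C$ to zero. This alters $O(\sqrt n)$ eigenvalues of each circulant block. By T4, it is a perturbation in $\mathcal V_n$ of norm $O(n^{-1/4})$.

Let $y_j$ be the polynomial of degree $<n$ that equals $1$ on $\mathsf R_j'\cup\mathsf C_j''$ and $0$ on the other modes. Then $\|y_j\|_{L^2}\le1$. Let $L$ be $\bigoplus_jT_n(y_j)$ in the Fourier basis.

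Because of the zero rows and columns, the coefficient of $t^m$ in $\det(\mathcal M_0+tL)$ is $\pm\det L[\mathsf R,\mathsf C]\,\det\mathcal M[\mathsf R^c,\mathsf C^c]$. Cauchy's inequality on $|t|=1/n$ gives $\xi$ with $\|\xi\|=O(n^{-1/4})$ and

$$
\log|P^c(\xi)|\ge\log|\det L[\mathsf R,\mathsf C]|+\log|\det\mathcal M[\mathsf R^c,\mathsf C^c]|-m\log n.
\tag{3.3}
$$

Note that $m\log n=o(nk)$.

*Step 3: the first minor.* By T5, the $j$-th block of $L$ vanishes on $\mathsf R_j'\times\mathsf C_j''$ and on $\mathsf R_j''\times\mathsf C_j'$. Hence

$$
|\det L[\mathsf R,\mathsf C]|=n^{-m}\prod_j\operatorname{Cau}(\mathsf R_j',\mathsf C_j')\operatorname{Cau}(\mathsf R_j'',\mathsf C_j'').
$$

Let $K_{qq'}$ be the mean of $\log|\omega-\omega'|$ over pairs of distinct modes $\omega\in I_q$, $\omega'\in I_{q'}$. As $n\to\infty$, it converges to the mean over $I_q\times I_{q'}$ of

$$
\log|e^{i\theta}-e^{i\theta'}|=-\sum_{l\ge1}\frac{\cos l(\theta-\theta')}{l}.
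$$

Two prescribed positions in the orderings carry a uniformly distributed pair of distinct modes. By T6, each of the two Cauchy factors therefore has expected logarithm

$$
\frac12\sum_{q,q'}\frac{d_{q,j}}2\,\frac{d_{q',j}}2\,K_{qq'}+O(\sqrt n)
=-\frac{n^2}{8k^2}\sum_{l\ge1}\frac{|\partial_x\hat\rho(j/k,l)|^2}l+o(n).
$$

The equality follows from (3.2), and the error is uniform in $j$. Summing over $j$, we get

$$
\frac1{nk}\,\mathbb E\log|\det L[\mathsf R,\mathsf C]|=-\frac n{4k^2}\,\mathcal I(\rho)+o(1).
\tag{3.4}
$$

*Step 4: the second minor.* It is a product, over $\omega$, of minors of the tridiagonal matrices $F(\omega)-z$. Fix $\omega$. Among the indices $1,\dots,j$, the surviving columns outnumber the surviving rows by $\chi_j(\omega)$.

If $\chi_j=1$, every nonzero term of the Leibniz expansion must therefore contain the entry $b(\omega)$ in position $(j+1,j)$. If $\chi_j=-1$, it must contain the entry $c(\omega)$ in position $(j,j+1)$. These forced entries use all the surviving rows and columns whose index $j$ has $(\chi_{j-1},\chi_j)\ne(0,0)$.

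What remains is a direct sum of tridiagonal Toeplitz principal submatrices. Such a submatrix of size $l$ has determinant $(w^{l+1}-w_-^{l+1})/(w-w_-)$, where $w_-=bc/w$. Since $z\notin\mathbb R$, we have $\max_\theta|w_-/w|<1$. So the modulus of this determinant is $e^{l\,\ell(\omega)+O(1)}$.

The sequences $\chi_j(\omega)$ have $2m$ jumps in total. Consequently

$$
\log|\det\mathcal M[\mathsf R^c,\mathsf C^c]|=\sum_\omega\sum_{j=1}^k\Lambda(\omega,\chi_j(\omega))+O(n+m).
$$

For $\omega\in I_q$, we have $\mathbb E\,\Lambda(\omega,\chi_j(\omega))=\Lambda(\omega,N_{q,j}/n_q)$. Thus

$$
\frac1{nk}\,\mathbb E\log|\det\mathcal M[\mathsf R^c,\mathsf C^c]|\longrightarrow\int_0^1\langle\Lambda(\cdot,\rho)\rangle\,dx .
\tag{3.5}
$$

Choose orderings for which the right-hand side of (3.3) is at least its expectation. The lemma follows from (3.4) and (3.5). ∎

### 3.4 A large determinant with equal block rows

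The previous construction treats each block row differently, so it cannot be used for Theorem 1.2. We instead deform the symbols analytically to bidiagonal ones, for which a single coefficient of the determinant can be computed.

**Lemma 3.7.** *Let $k\ge n^{1/2+\delta}$, with $0<\delta\le\frac12$. There are $\xi\in\mathcal V_n^0$ such that, uniformly on $\mathcal R$,*

$$
\|\xi\|=O(n^{-\delta/2}),\qquad\frac1{nk}\log|P^c(\xi)|\ge u_\infty(z)-o(1).
$$

*Proof. Step 1: parameters.* The $n$ polynomials $b(\omega)t^2+(a(\omega)-z)t+c(\omega)$ have $2n$ roots in total, all bounded away from $0$ and $\infty$. Choose $s$, and split the roots into $n$ *inner* ones with $|t|\le e^s$ and $n$ *outer* ones with $|t|\ge e^s$.

Conjugation by $\operatorname{diag}_j(e^{js}I_n)$ replaces $(b,c)$ by $(be^s,ce^{-s})$. It preserves determinants, $u_\infty$ and $\mathcal V_n^0$, and it changes the norms of perturbations by bounded factors. So we may assume that $s=0$.

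Let $\Omega^+$, $\Omega^-$ and $\Omega^0$ be the sets of modes with two, zero and one inner root. Then $|\Omega^+|=|\Omega^-|$. On these three sets, $g_\omega(t)=b(\omega)t+a(\omega)-z+c(\omega)/t$ has the respective forms

$$
\gamma_\omega\,t\,(1-x_\omega/t)(1-x_\omega'/t),\qquad
\gamma_\omega\,t^{-1}(1-x_\omega t)(1-x_\omega't),\qquad
\gamma_\omega(1-x_\omega/t)(1-x_\omega't),
\tag{3.6}
$$

with $|x_\omega|,|x'_\omega|\le1$. By Jensen's formula, $\log|\gamma_\omega|=W(\omega,0)$. In particular, the $\gamma_\omega$ are bounded away from $0$ and $\infty$, and

$$
\frac1n\sum_\omega\log|\gamma_\omega|\ge u_\infty(z)-o(1).
\tag{3.7}
$$

Put $r=\lceil\sqrt n\rceil$. Move fewer than $r$ modes from each of $\Omega^\pm$ to $\Omega^0$, so that $|\Omega^\pm|=rh$ for an integer $h\le\sqrt n/2$. For these modes, keep the parameters and redefine $g_\omega$ by the third form in (3.6). By T4, this is a perturbation of norm $O(n^{-1/4})$.

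Now regard $\mathbf x=(x_\omega,x'_\omega)_\omega\in\mathbb C^{2n}$ as a variable, and call its original value $\mathbf x^1$. Let $L$ be $T_n(e^{i(n-r)\theta})$ in the Fourier basis:

$$
L_{\omega\omega'}=\frac1n\sum_{l=0}^{r-1}\omega^{l-r}\,\omega'^{-l}.
$$

It has norm $1$ and rank $r$. By Vandermonde's formula, each of its $r\times r$ minors satisfies

$$
|\det L[\mathsf R,\mathsf C]|=n^{-r}V(\mathsf R)V(\mathsf C)\ge n^{-r^2}.
\tag{3.8}
$$

Define the polynomial

$$
Z(y,\mathbf x)=\prod_\omega\gamma_\omega^{-k}\cdot\det\Big(\bigoplus_\omega T_k(g_\omega)+y\,L\otimes I_k\Big).
$$

By (3.7) and T4, it suffices to find $y$ and $\mathbf x$ with

$$
|y|=1/n,\qquad\|\mathbf x-\mathbf x^1\|_\infty=O(n^{-\delta/2}),\qquad\log|Z(y,\mathbf x)|\ge-o(nk).
$$

*Step 2: an upper bound.* Let $|y|\le1$ and $\|\mathbf x\|_\infty\le\varrho:=1-1/n$. Let $S$ be the $k\times k$ lower shift.

In (3.6), replace the prefactor $t^{\pm1}$ by the corresponding cyclic shift. Inside the brackets, replace $t$ by $S$ and $1/t$ by $S^T$. The resulting product differs from $T_k(g_\omega)$ by a matrix of rank at most one and bounded norm. Its determinant has modulus $|\gamma_\omega|^k$, and its inverse has norm $O(n^2)$.

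Hence $|Z|=|\det(I+N)|$, where $N$ has norm $O(n^2)$ and rank at most $n+rk$. It follows that

$$
\log|Z(y,\mathbf x)|\le A,\qquad0\le A=O(k\sqrt n\log n).
\tag{3.9}
$$

*Step 3: one coefficient.* Set $x'_\omega=0$ for all modes, and $x_\omega=0$ on $\Omega^0$. Then $T_k(g_\omega)/\gamma_\omega$ equals $S-x_\omega I$ on $\Omega^+$, $S^T-x_\omega I$ on $\Omega^-$, and $I$ on $\Omega^0$. Partition $\Omega^\pm$ into sets $\Omega^\pm_0,\dots,\Omega^\pm_{h-1}$ of size $r$. We claim that the coefficient of the monomial

$$
y^{2rh}\prod_{l=0}^{h-1}\ \prod_{\omega\in\Omega_l^+\cup\Omega_l^-}x_\omega^{2l}
$$

in $Z$ is

$$
\pm\prod_{\omega\in\Omega^+\cup\Omega^-}\gamma_\omega^{-1}\ \prod_{l=0}^{h-1}\det L[\Omega_l^+,\Omega_l^-]\,\det L[\Omega_l^-,\Omega_l^+].
\tag{3.10}
$$

The coefficient of $y^{2rh}$ in the determinant is a signed sum of minors of $L\otimes I_k$ of order $2rh$, each multiplied by the complementary minor of $\bigoplus_\omega T_k(g_\omega)$. In a nonzero complementary minor, each mode loses equally many rows and columns. A mode of $\Omega^\pm$ that loses none contributes $x_\omega^k$, which is excluded because $k>2h$. So each mode of $\Omega^\pm$ loses exactly one row and one column, and the modes of $\Omega^0$ lose none.

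Deleting row $1+i$ and column $k-i'$ from $S-xI$ leaves a minor equal to $\pm x^{i+i'}$ if $i+i'<k$, and to $0$ otherwise. Thus a mode of $\Omega^+_l$ must have $i+i'=2l$.

Since $L$ has rank $r$, at most $r$ modes of $\Omega^+$ share a value of $i$, and at most $r$ share a value of $i'$. The modes of $\Omega_0^+$ have $i=i'=0$ and exhaust that value. The modes of $\Omega_1^+$ then have $i,i'\ge1$, so $i=i'=1$. By induction, $i=i'=l$ on $\Omega_l^+$.

The same argument applies to $\Omega^-$, with rows and columns exchanged. Exactly one term remains. In block $1+l$ it uses the rows $\Omega^+_l$ and the columns $\Omega^-_l$. In block $k-l$ it uses the rows $\Omega_l^-$ and the columns $\Omega_l^+$. This proves (3.10).

By (3.8), the coefficient has modulus at least $e^{-O(n^{3/2}\log n)}$. The monomial has degree at most $n$ in $y$ and $O(n^{3/2})$ in $\mathbf x$. By Cauchy's inequality, there are $y$ and $\mathbf x^0$ with $|y|=1/n$, $\|\mathbf x^0\|_\infty\le\frac12$ and

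$$
\log|Z(y,\mathbf x^0)|\ge-O(n^{3/2}\log n).
\tag{3.11}
$$

*Step 4: return to the original parameters.* For each coordinate, put $v=x^0/\varrho$ and $v'=(x^1-v)/(1-\bar vx^1)$, so that $|v'|\le1$. Define

$$
x(\zeta)=\varrho\,\frac{v+\zeta v'}{1+\bar v\zeta v'} .
$$

The map $\mathbf x(\zeta)$ is holomorphic near the closed unit disc. On that disc it is uniformly Lipschitz and satisfies $\|\mathbf x(\zeta)\|_\infty\le\varrho$. Moreover, $\mathbf x(0)=\mathbf x^0$ and $\mathbf x(1)=\varrho\,\mathbf x^1$.

By (3.9) and (3.11), the function $f(\zeta)=A-\log|Z(y,\mathbf x(\zeta))|$ is nonnegative and superharmonic, with

$$
f(0)=O\big((k\sqrt n+n^{3/2})\log n\big)=O(nk\cdot n^{-\delta}\log n).
$$

Its mean over the unit circle is at most $f(0)$. So some point $\zeta$ of the circle with $|\zeta-1|\le n^{-\delta/2}$ has $f(\zeta)=O(nk\cdot n^{-\delta/2}\log n)=o(nk)$. The point $\mathbf x(\zeta)$ has the required properties. ∎

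### 3.5 End of the proofs

*Proof of Theorem 1.3.* Only the Fourier coefficients of order $<n$ enter $\mathcal A_{n,k}$. Hence $\mathcal A_{n,k}=T_n(F+\xi)$, where $\xi$ is uniformly distributed in a box $\mathcal K$ in the real part of $\mathcal V_n$.

The box is contained in a ball of radius $O(1/k)=O(n^{-1/2})$. Since $k$ is polynomially bounded, there is $\Gamma$ such that $\dim\mathcal V_n\le n^\Gamma$ and $\mathcal K$ contains the ball of radius $n^{-\Gamma}$.

Fix $z\notin\mathbb R$ and $\eta>0$, and put $\kappa=\beta/10$. By Lemmas 3.3–3.6, the hypotheses of Lemma 2.2 hold for large $n$, with

$$
A=nk\,(u_\alpha(z)+\eta),\qquad D=2nk\eta .
$$

So $|U^{\nu_n}(z)-u_\alpha(z)|\le(2M_0+1)\eta$ with probability at least $1-n^{-2}$, where $M_0$ does not depend on $\eta$.

By the Borel–Cantelli lemma, $U^{\nu_n}(z)\to u_\alpha(z)$ almost surely. By Fubini's theorem, almost surely this holds for a.e. $z$. The matrices are uniformly bounded, so Lemma 2.1(a) applies. It shows that $\mu_\alpha$ is a probability measure with potential $u_\alpha$, and that $\nu_n\to\mu_\alpha$. ∎

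*Proof of Theorem 1.2.* We may assume that $\delta\le\frac12$. The coefficients of $\tau\mathbf X$ of order $<n$ are uniformly distributed in a box in the real part of $\mathcal V_n^0$, which has dimension at most $6n$.

Divide each side into $n$ equal parts, and condition on the small box that contains these coefficients. It has diameter $O(1/n)$, and it contains a ball of radius $n^{-\Gamma}$ about its centre, for a fixed $\Gamma$. Adding the centre to $(a,b,c)$ gives a triple in a fixed set $\mathcal R$. This triple is at uniform distance $O(1/n)$ from $(a,b,c)+\tau\mathbf X$.

Apply Lemmas 3.3, 3.5 and 3.7 to the triple of the centre. All three are uniform on $\mathcal R$. So Lemma 2.2 applies on $\mathcal V_n^0$, with $\kappa=\min(\beta,\delta)/10$, in every small box once $n$ is large.

With conditional probability at least $1-n^{-2}$, the number $U^{\nu_n}(z)$ is then within $(2M_0+1)\eta$ of the value of $u_\infty(z)$ for the centre. Since $u_\infty$ is continuous on $\mathcal R$, we conclude as in the previous proof. ∎

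*Proof of Proposition 1.4.* We always have $u_0\le u_\alpha\le u_\infty$. For large $|z|$ these functions coincide, because $W(\cdot,0)=\ell$. If $b/c$ is constant, the choice $s=\frac12\log(c/b)$ gives $u_\infty=u_0$ everywhere.

Otherwise, choose $\theta_0$ such that $b/c$ is nonconstant in every neighbourhood of $\theta_0$, and put $z_0=a(\theta_0)$. Near $\theta_0$ we have $|a-z_0|<2\sqrt{bc}$, so $\ell=\frac12\log(bc)$ there. In that neighbourhood, take disjoint arcs $I,I'$ of equal length with $\inf_Ib/c>\sup_{I'}b/c$.

Consider the profile $\rho=\epsilon\,x(1-x)(\mathbf 1_I-\mathbf 1_{I'})$. The first term of $\mathcal D_\alpha(\rho)$ exceeds $u_0(z_0)$ by a positive multiple of $\epsilon$, while $\mathcal I(\rho)=O(\epsilon^2)$. By Lemma 3.4, $u_\alpha(z_0)>u_0(z_0)$ for every $\alpha>0$.

For finite $\alpha$, a maximizer $\rho$ at $z_0$ is therefore nonzero, so $\mathcal I(\rho)>0$. For $\alpha'>\alpha$, we get

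$$
u_{\alpha'}(z_0)\ge\mathcal D_{\alpha'}(\rho)>\mathcal D_\alpha(\rho)=u_\alpha(z_0).
$$

The potentials are continuous, so the measures are pairwise distinct.

Finally, suppose that $\mu_\alpha$ is supported on $\mathbb R$. Then $u_\alpha-u_0$ is harmonic in both half-planes and vanishes for large $|z|$. It vanishes identically, which forces $\alpha=0$. ∎

## 4 Examples

### 4.1 An exactly solvable crossover

Let $a=0$, $b=e^{\cos\theta}$ and $c=e^{-\cos\theta}$. Then $\mu_0$ is the arcsine law on $[-2,2]$. We show that

$$
\mu_\alpha(\mathbb C\setminus\mathbb R)=\frac{2\alpha}{3\pi}\qquad\text{for }0<\alpha\le2.
\tag{4.1}
$$

Here $\ell=\ell(z)$ is the Green function of the complement of $[-2,2]$, and it does not depend on $\theta$. By Lemma 3.4, $u_\alpha=H(\ell)$, where

$$
H(t)=\max_\rho\big\{t\,(1-\|\rho\|_{L^1})+J(\rho)\big\},\qquad J(\rho)=\int_0^1\langle\rho\cos\theta\rangle\,dx-\frac{\mathcal I(\rho)}{4\alpha}.
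$$

The function $H$ is convex and nondecreasing, and $H(t)=t$ for $t\ge1$. The equilibrium measure of the ellipse $\{\ell=t\}$ has potential $\max(\ell,t)$. So $\mu_\alpha$ is a mixture of these measures, and $\mu_\alpha(\mathbb R)=H'(0^+)$.

Let $\rho_0=2\alpha x(1-x)\cos\theta$, which is a profile when $\alpha\le2$. Completing the square gives $J(\rho)=\frac\alpha{12}-\frac1{4\alpha}\mathcal I(\rho-\rho_0)$. Thus the maximizers $\rho_t$ converge weakly to $\rho_0$ as $t\to0$. Moreover,

$$
1-\|\rho_0\|_{L^1}\le\frac{H(t)-H(0)}t\le1-\|\rho_t\|_{L^1}.
$$

Weak lower semicontinuity of the norm gives $H'(0^+)=1-\|\rho_0\|_{L^1}=1-\frac{2\alpha}{3\pi}$. This is (4.1).

For $\alpha=\infty$, the minimum in (1.3) is attained at $s=0$, by symmetry and convexity. In this example, $\mu_\infty$ is therefore the distribution of the GLT symbol $2\cosh(\cos\theta+i\varphi)$, which fills an ellipse.

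### 4.2 Exceptional symbols

Let $a=0$ and $c=1$, and let $b>0$ be smooth and nonconstant. Without perturbation the blocks commute, and the eigenvalues of $\mathcal A_{n,k}$ are

$$
2\sqrt{\lambda_i(T_n(b))}\,\cos\frac{j\pi}{k+1},\qquad 1\le i\le n,\quad 1\le j\le k.
$$

Hence $\nu_n\to\mu_0$ however fast $k$ tends to infinity, although $\mu_\alpha\ne\mu_0$ for all $\alpha>0$. So the conclusions of Theorems 1.2 and 1.3 do not hold for every choice of symbols.

## 5 Conclusions

Symmetrization by geometric means describes the spectrum of (1.1) for every $L^1$-compact family of symbols, as long as $k=o(\sqrt n)$. Beyond this scale it fails for typical regular symbols. The cost of symmetrization in the logarithm of the determinant is of order $k^3$, and it then competes with the matrix size $nk$. The following questions are not settled here.

1. For two-level Toeplitz matrices, Theorems 1.1 and 1.2 leave out the range between $\sqrt n$ and $n^{1/2+\delta}$. Lemma 3.6 uses different perturbations in different block rows, and we do not claim that the crossover for equal rows is given by $\mu_\alpha$.

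2. For banded blocks, the geometric-mean law persists for $k=o(n)$. Is there a variational description, analogous to (1.3), when $k/n$ has a positive limit? What is the threshold for analytic symbols?

3. Theorems 1.2 and 1.3 assume Hölder continuity and $b,c>0$, and they hold almost surely. It would be useful to weaken these assumptions, and to have a criterion that can be checked on given symbols.

4. Lemma 3.1 allows any fixed block bandwidth, whereas the lower bounds use the tridiagonal structure. Extending them to wider bands and to multivariate blocks would cover higher-order and three-dimensional discretizations.

## References

[1] A. Adriani, G. Tento, A note on the spectral distribution of non-Hermitian block matrices with Toeplitz blocks, arXiv:2604.03823 (2026).

[2] G. Barbarino, S. Serra-Capizzano, Non-Hermitian perturbations of Hermitian matrix-sequences and applications to the spectral analysis of the numerical approximation of partial differential equations, Numer. Linear Algebra Appl. 27 (2020), e2286.

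[3] A. Basak, E. Paquette, O. Zeitouni, Spectrum of random perturbations of Toeplitz matrices with finite symbols, Trans. Amer. Math. Soc. 373 (2020), 4999–5023.

[4] R. Bhatia, Matrix Analysis, Springer, 1997.

[5] Yu. A. Brudnyi, M. I. Ganzburg, On an extremal problem for polynomials in $n$ variables, Math. USSR-Izv. 7 (1973), 345–356.

[6] S. Delvaux, Equilibrium problem for the eigenvalues of banded block Toeplitz matrices, arXiv:1101.2644 (2011).

[7] M. Donatelli, M. Neytcheva, S. Serra-Capizzano, Canonical eigenvalue distribution of multilevel block Toeplitz sequences with non-Hermitian symbols, Oper. Theory Adv. Appl. 221 (2012), 269–291.

[8] K. Fan, Minimax theorems, Proc. Nat. Acad. Sci. USA 39 (1953), 42–47.

[9] C. Garoni, S. Serra-Capizzano, Generalized Locally Toeplitz Sequences: Theory and Applications, Vol. I, Springer, 2017.

[10] D. Giandinoto, B. Shapiro, Structured perturbations of tridiagonal twisted Toeplitz matrices, arXiv:2604.20617 (2026).

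[11] I. Gohberg, T. Kailath, V. Olshevsky, Fast Gaussian elimination with partial pivoting for matrices with displacement structure, Math. Comp. 64 (1995), 1557–1576.

[12] L. Koekenbier, H. Schulz-Baldes, Asymptotic spectra of singular block Toeplitz matrices, arXiv:2612.01216 (2026).

[13] L. Li, C. H. Lee, S. Mu, J. Gong, Critical non-Hermitian skin effect, Nat. Commun. 11 (2020), 5491.

[14] P. Schmidt, F. Spitzer, The Toeplitz matrices of an arbitrary Laurent polynomial, Math. Scand. 8 (1960), 15–38.

[15] B. Simon, Orthogonal Polynomials on the Unit Circle, Part 1, American Mathematical Society, 2005.

[16] P. Tilli, Some results on complex Toeplitz eigenvalues, J. Math. Anal. Appl. 239 (1999), 390–401.

[17] H.-Y. Wang, F. Song, Z. Wang, Amoeba formulation of non-Bloch band theory in arbitrary dimensions, Phys. Rev. X 14 (2024), 021011.

[18] H. Widom, Asymptotic behavior of block Toeplitz matrices and determinants, Adv. Math. 13 (1974), 284–322.

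[19] H. Widom, Eigenvalue distribution of nonselfadjoint Toeplitz matrices and the asymptotics of Toeplitz determinants in the case of nonvanishing index, Oper. Theory Adv. Appl. 48 (1990), 387–421.

[20] Y. Xiong, Z.-Y. Xing, H. Hu, Non-Hermitian skin effect in arbitrary dimensions: non-Bloch band theory and classification, arXiv:2407.01296 (2024).
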